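# Lossless Convexification with Semi-continuous Inputs and Persistently Active State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost by the convex relaxation of an optimal control problem with semi-continuous inputs when convex state constraints stay active over time. Malyuta and Açıkmeşe proved losslessness under four adjoint conditions, provided the constraints are active only at discrete times. We show that their conclusion can fail on a boundary arc, and we prove results that allow the optimal trajectory any contact set. Strict feasibility alone makes the two optimal values equal. Under a quantitative form of strict feasibility, inputs of total variation $N$ satisfy every constraint exactly and come within $O(N^{-r})$ of the relaxed cost, where $r$ is the smallest relative degree of the constrained and penalized outputs. If all constraints have this degree and a complementarity condition holds, the relaxation is lossless exactly when the excess cost is $o(N^{-r})$. Otherwise the excess has exact order $N^{-r}$. The upper bound is verified a priori for a two-mode rocket landing.

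## 1. Introduction

We study linear optimal control problems in which each input is either off or has its norm between two positive bounds. Such *semi-continuous* inputs make the problem mixed-integer. A convex relaxation can be faithful to it in two senses.

**Definition 1.** A relaxation *has no gap* if it has the same infimum as the original problem. It is *lossless* if some feasible input of the original problem attains the relaxed optimal cost.

Lossless convexification began with the lower thrust bound in rocket landing (Açıkmeşe and Ploen, 2007). Harris and Açıkmeşe (2014) admitted linear state constraints under strong controllability. Malyuta and Açıkmeşe (2020), cited below as MA20, treated several semi-continuous inputs with overlapping pointing sets and integral costs. Their theorem requires strong observability, two conditions that exclude ties between inputs, and a transversality condition. It also requires a discrete contact set, and they left persistent contact open.

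Later work covers disconnected input sets under normality (Harris, 2021; Arenas-Uribe et al., 2025). State constraints have been handled under strong observability and related hypotheses (Woodford and Harris, 2022; Yang et al., 2025). Luo et al. (2024, 2025) bound the number of violations after discretization. These papers give conditions under which the relaxed input is feasible, or nearly so. Our concern includes boundary arcs that can only be followed with an inadmissible input.

Rapid switching is the classical remedy. Relaxation theorems with state constraints rely on inward-pointing conditions (Frankowska and Rampazzo, 2000), and Cerf and Mariconda (1995) proved a one-sided bang-bang theorem for scalar second-order equations. Sum-up rounding has a first-order state error, so state and terminal constraints hold up to that error (Sager et al., 2012; Kirches et al., 2020). Switching effort is measured by total variation in Caponigro et al. (2018) and Sager and Zeile (2021).

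Our main contribution is the sharp relation between switching effort and cost when the state constraints are enforced exactly (Theorems 2 and 3). It yields a necessary and sufficient condition for losslessness under persistent contact. We also show that ties matter only at certain critical times (Theorem 1a), and that equality of the optimal values needs none of the four conditions of MA20 (Theorem 1b).

Theorems 1a and 1b localize the classical bang-bang argument based on Lyapunov's theorem (Neustadt, 1963). Mixing with a strictly feasible trajectory is the usual Slater argument. Gaining order by matching moments is familiar from quantization and discretization (Daubechies and DeVore, 2003; Pietrus et al., 2018).

Section 2 sets up the problem and Section 3 states the results. Section 4 establishes a bang-bang principle, which Section 5 uses for the proofs. Section 6 contains examples. Sections 7 and 8 list open questions and conclude.

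*Notation:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{Var}$ is pointwise total variation, and $\mathcal N_{\mathcal S}$ is the normal cone of $\mathcal S$. For $u=(u_1,\dots,u_M)$ with $u_i\in\mathbb R^m$, the net input is $\Sigma u=\sum_i u_i$ and the fuel rate is $F(u)=\sum_i\|u_i\|$. A *cell* is a compact time interval of positive length. The letter $c$ denotes positive constants that do not depend on the cell or on $N$.

## 2. Problem Definition

Let $\mathcal U_i=\{v\in\mathbb R^m:C_iv\le0\}$ be the pointing sets, let $0<\rho_1^i\le\rho_2^i$, and let $K$ be a positive integer. The admissible input set is

$$\mathcal W=\{u:\ u_i\in\mathcal U_i,\ \|u_i\|\in\{0\}\cup[\rho_1^i,\rho_2^i],\ \text{at most $K$ of the $u_i$ are nonzero}\}.$$

**Problem $\mathcal O$.** Minimize

$$J(u)=\ell_f(t_f,x(t_f))+\int_0^{t_f}\big(\ell(G_0x)+\zeta F(u)\big)\,dt,\qquad\zeta\in\{0,1\},$$

over measurable $u:[0,t_f]\to\mathcal W$, subject to

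$$\dot x=Ax+B\Sigma u+w,\qquad x(0)=x_0\in\mathbb R^n,\qquad x(t_f)\in\mathcal X_f,$$

$$g_j(G_jx(t))\le0\quad\text{for all }t\text{ and }j=1,\dots,L.$$

**Assumption 1.** The functions $\ell$, $g_j$ and $\ell_f(t_f,\cdot)$ are finite and convex. The set $\mathcal X_f$ is closed and convex.

This is the problem of MA20, without their assumptions that $C_i$ has full rank and $\rho_1^i<\rho_2^i$. Any closed convex state set is covered by taking $G_1=I$ and a signed distance function.

The matrices $G_j$ record which outputs are penalized or constrained. For $j=0,\dots,L$, fix an integer $r_j\ge1$ with

$$G_jA^kB=0\quad\text{for }0\le k\le r_j-2.\tag{1}$$

The choice $r_j=1$ is always valid, and the largest choice is the relative degree. Put $\nu=r_0$ in general. If $\ell\in C^{r_0+1}$ we may take $\nu=2r_0$, and if $\ell$ is affine we may take any positive integer. Define

$$\kappa=\min\{\nu,r_1,\dots,r_L\}.$$

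The final time is fixed unless stated otherwise. Losslessness at an optimal final time of the relaxation implies losslessness of the free-time problem.

## 3. Lossless Convexification

This section states the results. They concern the following relaxation.

**Problem $\mathcal R$.** Problem $\mathcal O$ with $\mathcal W$ replaced by the compact convex set

$$\mathcal V=\Big\{u:\ u_i\in\mathcal U_i,\ \|u_i\|\le\rho_2^i,\ \sum_i\|u_i\|/\rho_2^i\le K\Big\}\supseteq\mathcal W.$$

This is the relaxation of MA20 with the slack variables eliminated. Indeed, their constraints imply $u\in\mathcal V$ and $\sigma_i\ge\|u_i\|$. Conversely, each $u\in\mathcal V$ satisfies them with $\sigma_i=\|u_i\|$ and $\gamma_i=\|u_i\|/\rho_2^i$.

We assume that Problem $\mathcal R$ is feasible. It then has a solution, by weak-* compactness and convexity. Let $J^*_{\mathcal O}$ and $J^*_{\mathcal R}$ be the two infima, and set

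$$\Delta(N)=\inf\{J(u):\ u\text{ feasible for }\mathcal O,\ \operatorname{Var}u\le N\}-J^*_{\mathcal R}.$$

An input of variation $N$ has at most $N/\min_i\rho_1^i$ on/off switches. The variation also limits throttle and gimbal motion within a mode.

**Definition 2.** A time $t$ is a *contact time* of a trajectory if $g_j(G_jx(t))=0$ for some $j$. It is *critical* if it is a contact time, or if $x\mapsto\ell(G_0x)$ is not affine on any neighborhood of $x(t)$. A value $u\in\mathcal V$ is *realizable* if some $u'\in\mathcal W$ has $\Sigma u'=\Sigma u$ and $\zeta F(u')\le\zeta F(u)$.

The first two conditions express strict feasibility. Neither involves an optimal trajectory.

**Condition 1.** For almost every $t$, some feasible trajectory of Problem $\mathcal R$ has no contact at $t$.

The second condition lets prescribed endpoints lie on the boundary, as a landing site does. Let $\mathcal E\subseteq\{0,t_f\}$, where $t_f\in\mathcal E$ is allowed only if $\mathcal X_f$ is a single point. Put $\tau(t)=\operatorname{dist}(t,\mathcal E)$, with $\tau\equiv1$ if $\mathcal E=\emptyset$.

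**Condition 2.** For some such $\mathcal E$ and some $\bar c>0$, Problem $\mathcal R$ has a feasible pair $(\bar x,\bar u)$ such that:

- (a) $g_j(G_j\bar x(t))\le-\bar c\,\tau(t)^{r_j}$ for all $t$ and $j$;
- (b) near $\mathcal E$, the input $\bar u$ has values in $\mathcal W$ and bounded variation, and $\Sigma\bar u$ stays in a compact subset of $\operatorname{int}(\Sigma\mathcal V)$.

For $\mathcal E=\emptyset$ this is Slater's condition.

The third condition is used only for the lower bound. It refers to the normal form of the maximum principle with state constraints (Vinter, 2000). A *multiplier* for a solution $(x^*,u^*)$ of Problem $\mathcal R$ consists of:

- a vector $\lambda_f\in\partial_x\ell_f(t_f,x^*(t_f))+\mathcal N_{\mathcal X_f}(x^*(t_f))$;
- Borel selections $b_0(t)\in G_0^{\mathsf T}\partial\ell(G_0x^*(t))$ and $b_j(t)\in G_j^{\mathsf T}\partial g_j(G_jx^*(t))$;
- finite measures $\mu_j\ge0$ supported where $g_j(G_jx^*)=0$, for $j\ge1$.

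With $\mu_0$ denoting Lebesgue measure, these define the primer vector

$$y(t)=-B^{\mathsf T}\Big(e^{A^{\mathsf T}(t_f-t)}\lambda_f+\sum_{j=0}^L\int_{[t,t_f]}e^{A^{\mathsf T}(s-t)}b_j(s)\,d\mu_j(s)\Big).\tag{2}$$

We require that $u^*(t)$ maximize $H_t(u)=y(t)^{\mathsf T}\Sigma u-\zeta F(u)$ over $\mathcal V$ for almost every $t$. Write $\dot\mu_j$ for the density of the absolutely continuous part of $\mu_j$.

**Condition 3.** Each $g_j$ is of class $C^{r_j}$. Each solution of Problem $\mathcal R$ has a multiplier with the following property at almost every critical time. If $u$ maximizes $H_t$ over $\mathcal V$ and

$$b_j(t)^{\mathsf T}A^{r_j-1}B\,\Sigma(u-u^*(t))=0\quad\text{for every }j\ge1\text{ with }\dot\mu_j(t)>0,\tag{3}$$

then $\Sigma u=\Sigma u^*(t)$.

Thus ties are allowed, provided that staying on the constraints with positive multiplier determines the net input.

**Theorem 1a.** *The relaxation is lossless if and only if some solution of Problem $\mathcal R$ is realizable at almost every one of its critical times.*

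**Theorem 1b.** *Under Condition 1, $J^*_{\mathcal O}=J^*_{\mathcal R}$.*

**Theorem 2.** *Under Condition 2, $\Delta(N)=O(N^{-\kappa})$ as $N\to\infty$. If the relaxation is also lossless, then $\Delta(N)=o(N^{-\kappa})$.*

**Theorem 3.** *Let $L\ge1$ and $r=\max_{j\ge1}r_j$. If Condition 3 holds and the relaxation is not lossless, then $\liminf_{N\to\infty}N^r\Delta(N)>0$.*

*In particular, if Conditions 2 and 3 hold and $r_1=\dots=r_L=r\le\nu$, then exactly one of the following is true:*

1. *the relaxation is lossless and $\Delta(N)=o(N^{-r})$;*
2. *Problem $\mathcal O$ has no minimizer, and $c_1N^{-r}\le\Delta(N)\le c_2N^{-r}$ for some $c_1,c_2>0$ and all large $N$.*

### 3.1 Discussion on Losslessness

Theorem 1a gives several convenient tests. Consider a hyperplane with normal $b$, and let $b^{\mathsf T}A^kB=0$ for $0\le k\le r-2$. Say that $u\in\mathcal V$ *holds* the hyperplane if some state $x$ on it satisfies the state constraints and

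$$b^{\mathsf T}A^k(Ax+B\Sigma u+w)=0\quad\text{for }0\le k<r.$$

**Corollary 1.** *The relaxation is lossless in each of the following cases.*

- (i) *The critical times of some solution form a null set.*
- (ii) *Some solution has a multiplier for which $H_t$ has a unique maximizer at almost every critical time.*
- (iii) *Finitely many hyperplanes contain every feasible state at which a constraint is active or $\ell\circ G_0$ is not locally affine, and every input that holds one of them is realizable.*

The conditions of MA20 serve to exclude ties at almost every time. Case (ii) asks this only at critical times and permits any contact set. Case (i) needs no adjoint condition, and case (iii) can be checked before solving. A discrete contact set also implies Condition 1. None of our arguments has to exclude nowhere dense sets of positive measure, which MA20 assume away.

MA20 conclude that the relaxed solution is itself feasible, whereas Theorem 1a may modify it at equal cost. The two conclusions coincide when the relaxed solution is unique.

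Deciding losslessness in general is NP-hard. Given positive integers $a_i$ and $W\le\sum_ia_i$, minimize $\int_0^1|x|\,dt$ for the scalar system $\dot x=\Sigma u-W$, $x(0)=0$. Take $K=M$ and $u_i\in\{0\}\cup[a_i,a_i+1/(2M)]$. The relaxed value is zero, and Problem $\mathcal O$ attains it exactly when a subset of the $a_i$ sums to $W$.

## 4. A Bang-bang Principle with Bounded Variation

This section proves the tool on which the upper bounds rest. Finite switching for polyhedral input sets goes back to Halkin (1965), and Sussmann (1979) obtained uniform bounds for a class of single-input systems. We need a uniform bound for curved sets.

We use the Tarski–Seidenberg theorem, Helly's selection theorem, and the following result of Stromquist and Woodall (1985). Given $k$ non-atomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $k$ intervals has measure $\theta$ for each of them.

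**Theorem 4.** *Let $\mathcal Z\subset\mathbb R^{m'}$ be compact and semialgebraic, and let $\Phi:\mathbb R\to\mathbb R^{n'\times m'}$ be real analytic. There is a constant $S$ such that, for every cell $I\subseteq[0,t_f]$ and every measurable $z:I\to\operatorname{conv}\mathcal Z$, some $\tilde z:I\to\mathcal Z$ satisfies*

$$\operatorname{Var}\tilde z\le S,\qquad\int_I\Phi\tilde z\,dt=\int_I\Phi z\,dt.$$

*Proof.* Let $R=\max_{z\in\mathcal Z}\|z\|$.

*Step 1: counting zeros.* In a finite-dimensional space of analytic functions on $\mathbb R$, the nonzero members have a uniformly bounded number of zeros in $[0,t_f]$. Otherwise, normalized members $f_k$ with at least $k$ zeros have a subsequence converging, with all derivatives, to some $f\ne0$. Near each point, some derivative $f^{(i)}$ is bounded away from zero. By Rolle's theorem, $f_k$ eventually has at most $i$ zeros there. A finite cover gives a contradiction.

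*Step 2: maximizing inputs.* Let $\phi(\eta)$ be the lexicographically first maximizer of $\eta^{\mathsf T}z$ on $\mathcal Z$. This map is semialgebraic. Hence the inequalities $\phi_i(\eta)>\alpha$ are decided by the signs of finitely many polynomials $P_1,\dots,P_Q$ in $(\eta,\alpha)$.

As $\lambda$ and $\alpha$ vary, the functions $t\mapsto P_l(\Phi(t)^{\mathsf T}\lambda,\alpha)$ stay in one finite-dimensional space of analytic functions. By Step 1, each vanishes identically or has at most $Z$ zeros, with $Z$ independent of $\lambda$ and $\alpha$.

Put $z^\lambda(t)=\phi(\Phi(t)^{\mathsf T}\lambda)$. The indicator of $\{t:z_i^\lambda(t)>\alpha\}$ then has variation at most $2QZ$. Integrating over $\alpha\in[-R,R]$ and summing over $i$ gives

$$\operatorname{Var}z^\lambda\le S_0:=4m'RQZ.$$

*Step 3: a finite mixture.* Let $\mathcal K$ be the set of integrals $\int_I\Phi z'$ with $z':I\to\mathcal Z$ and $\operatorname{Var}z'\le S_0$. It is compact by Helly's theorem. For every $\lambda$ we have $\lambda^{\mathsf T}\int_I\Phi z\le\lambda^{\mathsf T}\int_I\Phi z^\lambda$, so $\int_I\Phi z\in\operatorname{conv}\mathcal K$. By Carathéodory's theorem, it is a convex combination of $n'+1$ points of $\mathcal K$.

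*Step 4: merging.* Take $z',z'':I\to\mathcal Z$ of bounded variation and $\theta\in[0,1]$. Put $f=\Phi(z'-z'')$ and choose $\Lambda>\|f\|_\infty$. Apply the Stromquist–Woodall theorem to the normalizations of $dt$ and $(\Lambda+f_i)\,dt$. This gives a union $E$ of at most $n'+1$ intervals with $\int_Ef=\theta\int_If$.

The function equal to $z'$ on $E$ and to $z''$ elsewhere has the same $\Phi$-integral as $\theta z'+(1-\theta)z''$. Its variation is at most $\operatorname{Var}z'+\operatorname{Var}z''+4(n'+1)R$. Merging $n'$ times finishes the proof. ∎

## 5. Lossless Convexification Proof

We first replace a relaxed input on a single cell, which gives Theorems 1a and 1b. Section 5.1 constructs the constraint margin and the mesh for Theorem 2. Section 5.2 proves the lower bound.

From now on,

$$\mathcal Z=\{(u,F(u),\|u\|^2):u\in\mathcal W\}.$$

A *lift* of an input $u$ is a measurable function $(u,\sigma,q)$ with values in $\operatorname{conv}\mathcal Z$. Its cost is $J$ with $\sigma$ in place of $F(u)$.

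**Lemma 1.** *If $u\in\mathcal V$, then $\big(u,F(u),\sum_i\rho_2^i\|u_i\|\big)\in\operatorname{conv}\mathcal Z$.*

*Proof.* The vector with entries $\|u_i\|/\rho_2^i$ lies in the polytope $\{\gamma\in[0,1]^M:\sum_i\gamma_i\le K\}$, whose vertices are binary. Write it as a convex combination of vertices with positive weights. To each vertex $\gamma$ assign the point of $\mathcal W$ with components $\gamma_i\rho_2^iu_i/\|u_i\|$, taken as zero if $u_i=0$. Averaging the corresponding points of $\mathcal Z$ gives the claim. ∎

We call this the *standard lift*. For any lift and any cell $I$ of length $h$, define the spread $\omega_I\ge0$ by

$$\omega_I^2=\frac1h\int_Iq\,dt-\Big\|\frac1h\int_Iu\,dt\Big\|^2.$$

It is well defined because $q\ge\|u\|^2$, and it is uniformly bounded.

**Lemma 2.** *Let $(u,\sigma,q)$ be a lift with state $x$, and let $I$ be a cell of length $h$. There is $\tilde u:I\to\mathcal W$ with $\operatorname{Var}\tilde u\le c$ and $\int_IF(\tilde u)=\int_I\sigma$, whose state $\tilde x$ agrees with $x$ at both ends of $I$. Moreover, $\int_I(\tilde x-x)=0$, and on $I$ we have $\|\tilde x-x\|\le ch$ and*

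$$|g_j(G_j\tilde x)-g_j(G_jx)|\le c\,\omega_Ih^{r_j},\qquad\Big|\int_I\big(\ell(G_0\tilde x)-\ell(G_0x)\big)dt\Big|\le c\,\omega_Ih^{\nu+1}.\tag{4}$$

*The constants do not depend on the lift.*

*Proof.* Append the integrators $\dot\xi_1=x$ and $\dot\xi_k=\xi_{k-1}$, $2\le k\le r_0$. Call the enlarged pair $(\hat A,\hat B)$. Apply Theorem 4 with

$$\Phi(t)(u,\sigma,q)=(e^{-\hat At}\hat B\Sigma u,\ u,\ \sigma,\ q).$$

The integrals of $u$, $\sigma$ and $q$ are preserved. Starting from the same enlarged state, the two inputs also reach the same enlarged state. Thus $e=\tilde x-x$ vanishes at both ends of $I$ and is orthogonal on $I$ to all polynomials of degree less than $r_0$.

Let $a$ be the common mean of $u$ and $\tilde u$. The mean of $\|\tilde u-a\|^2$ equals $\omega_I^2$, and that of $\|u-a\|^2$ is at most $\omega_I^2$. Hence $\int_I\|\tilde u-u\|\le2h\omega_I$. By (1), $\|G_je^{At}B\|\le ct^{r_j-1}$ on $[0,t_f]$. Variation of constants gives

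$$\|e\|\le ch,\qquad\|G_je\|\le c\,\omega_Ih^{r_j}.$$

All states lie in a fixed bounded set, on which the convex data are Lipschitz. This proves (4) for $\nu=r_0$. If $\ell$ is affine, the cost integral in (4) is zero.

If $\ell\in C^{r_0+1}$, then (1) shows that $\nabla\ell(G_0x(t))$ has $r_0$ uniformly bounded weak derivatives. On $I$ it is therefore within $ch^{r_0}$ of a polynomial of degree less than $r_0$. By orthogonality, the linear Taylor term of the cost difference integrates to $O(\omega_Ih^{2r_0+1})$. The quadratic remainder obeys the same bound. ∎

Such replacements can be made simultaneously on countably many non-overlapping cells. Indeed, the total state error is

$$e^{At}\int_0^te^{-As}B\Sigma(\tilde u-u)\,ds,$$

and each completed cell contributes zero. In particular, the terminal state is unchanged.

*Proof of Theorem 1a.* Necessity is immediate, since a lossless input solves Problem $\mathcal R$.

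For sufficiency, let $(x^*,u^*)$ be a solution as in the statement. At almost every critical time, replace $u^*(t)$ by the lexicographically first minimizer of $F$ on $\{u\in\mathcal W:\Sigma u=\Sigma u^*(t)\}$. This selection is semialgebraic, hence Borel. It preserves the state and does not increase the cost.

The non-critical times in $(0,t_f)$ form an open set, which is a countable union of non-overlapping cells. On each of them, compactness gives a radius $\delta>0$ such that, on every ball of radius $\delta$ about $x^*(t)$, the constraints hold and $\ell\circ G_0$ is affine.

Subdivide this cell finely and apply Lemma 2 to the standard lift. On each piece, the old and new states remain in one such ball. The constraints therefore hold, and $\int(\tilde x-x^*)=0$ shows that the state cost is unchanged. The fuel is unchanged as well. The resulting input is feasible for Problem $\mathcal O$ and costs at most $J^*_{\mathcal R}$. ∎

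*Proof of Corollary 1.* Case (i) is immediate.

In case (ii), Lemma 1 writes $H_t(u^*(t))$ as an average of values of $H_t$ on $\mathcal W$. The unique maximizer therefore lies in $\mathcal W$.

In case (iii), recall that an absolutely continuous function has zero derivative almost everywhere on each level set. Apply this $r$ times, starting from $b^{\mathsf T}x^*$. It shows that $u^*(t)$ holds one of the hyperplanes at almost every critical time. ∎

*Proof of Theorem 1b.* The non-contact times of a feasible trajectory form a relatively open set. By Condition 1 and the Lindelöf property, there is a sequence of feasible inputs $u^k$ whose non-contact sets cover almost all of $[0,t_f]$. By convexity, $\bar u=\sum_{k\ge1}2^{-k}u^k$ is feasible and has a null contact set.

Let $u^*$ be a solution and $0<\theta<1$. Then $(1-\theta)u^*+\theta\bar u$ also has a null contact set, and its cost is at most $J^*_{\mathcal R}+c\theta$. Cover its non-contact times in $(0,t_f)$ by countably many non-overlapping cells free of contact. Subdivide each into cells of length at most $h$, short enough that (4) preserves the constraints.

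Lemma 2, applied to the standard lift, gives a feasible input for Problem $\mathcal O$ with cost at most $J^*_{\mathcal R}+c\theta+ch^\nu$. Let $\theta,h\to0$. ∎

### 5.1 The Case of Persistently Active Constraints

Fix a solution $(x^*,u^*)$ and the pair from Condition 2. Put $d=\bar x-x^*$, which vanishes on $\mathcal E$. Choose $0<s_0\le\min\{1,t_f/3\}$ so that Condition 2(b) holds where $\tau\le s_0$.

Mixing the two trajectories with a constant weight would call for infinitely many cells near $\mathcal E$. The next lemma allows the weight to grow to one there.

**Lemma 3.** *For $0<s\le s_0/2$ there is a solution of $\dot d_s=Ad_s+Bv_s$ such that*

$$(d_s,v_s)=(d,\Sigma(\bar u-u^*))\ \text{ where }\tau\le s,\qquad(d_s,v_s)=0\ \text{ where }\tau\ge2s.$$

*It satisfies $\|v_s\|_\infty\le c$ and $\|G_jd_s\|_\infty\le cs^{r_j}$, with $c$ independent of $s$.*

*Proof.* If $\mathcal E=\emptyset$, take $d_s=0$. Otherwise, by time reversal it suffices to treat the endpoint $0$. We claim that

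$$\int_0^s\|B^{\mathsf T}e^{-A^{\mathsf T}t}\lambda\|\,dt\le c\int_s^{2s}\|B^{\mathsf T}e^{-A^{\mathsf T}t}\lambda\|\,dt\qquad(\lambda\in\mathbb R^n,\ 0<s\le1).\tag{5}$$

The function $f(t)=B^{\mathsf T}e^{-A^{\mathsf T}st}\lambda$ solves $\chi_s(d/dt)f=0$, where $\chi_s$ is the characteristic polynomial of $-sA^{\mathsf T}$. Consider all $s\in[0,1]$ and all $\mathbb R^m$-valued solutions of this equation whose initial data have norm one. On this compact family, $\int_0^1\|f\|$ is bounded. The integral $\int_1^2\|f\|$ is continuous, and it is positive by analyticity. This proves (5).

The set $\{\int_s^{2s}e^{-At}Bv\,dt:\|v\|_\infty\le R\}$ is compact and convex. Its support function is $R$ times the integral on the right of (5). For some $R$ independent of $s$, it therefore contains

$$-\int_0^se^{-At}B\Sigma(\bar u-u^*)\,dt.$$

The corresponding input on $[s,2s]$ gives $d_s(2s)=0$. The bound on $G_jd_s$ follows from (1) and $d_s(0)=0$. ∎

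*Proof of Theorem 2.*

*Step 1: a trajectory with margin.* By Condition 2 and Lemma 3, there is a fixed $\beta\in(0,1/2]$ such that, for every $s\le s_0/2$,

$$\Sigma\bar u+\beta v_s\in\Sigma\mathcal V,\qquad g_j\big(G_j(\bar x+\beta d_s)\big)\le-\tfrac12\bar c\,s^{r_j}\qquad\text{where }s\le\tau\le2s.\tag{6}$$

For an integer $P\ge1$ and $0\le k\le P$, put

$$s_k=2^{-k}s_0,\qquad\theta_k=(1+\beta)^{k-P},\qquad\varepsilon=\theta_0,$$

and set $\theta_{-1}=\theta_0$. Define

$$x^P=x^*+\theta_0d+\sum_{k=1}^P\beta\theta_{k-1}d_{s_k}.$$

Let $\mathcal A_0=\{\tau\ge s_0\}$ and $\mathcal A_k=\{s_k\le\tau\le s_{k-1}\}$ for $1\le k\le P$. The sum telescopes, giving

$$x^P=\begin{cases}(1-\theta_0)x^*+\theta_0\bar x&\text{on }\mathcal A_0,\\(1-\theta_{k-1})x^*+\theta_{k-1}(\bar x+\beta d_{s_k})&\text{on }\mathcal A_k,\ k\ge1,\\\bar x&\text{where }\tau\le s_P.\end{cases}$$

Hence $x^P$ meets both endpoint constraints. By convexity, Condition 2(a) and (6),

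$$g_j(G_jx^P)\le-\tfrac12\bar c\,\theta_{k-1}s_k^{r_j}\quad\text{on }\mathcal A_k,\quad0\le k\le P.\tag{7}$$

On $\mathcal A_k$, this trajectory is generated by $(1-\theta_{k-1})u^*+\theta_{k-1}\hat u$. Here $\hat u=\bar u$ for $k=0$. For $k\ge1$, $\hat u$ is the least-norm point of $\mathcal V$ with net input $\Sigma\bar u+\beta v_{s_k}$. Lift this input by taking the same combination of the standard lifts. Where $\tau\le s_P$, use $\bar u$ and its standard lift.

Since $\theta_ks_k\le\varepsilon(3/4)^k$ and $\theta_P=1$, the lifted cost is at most

$$J^*_{\mathcal R}+c\varepsilon+c\sum_{k=1}^P\theta_ks_k\le J^*_{\mathcal R}+c\varepsilon.$$

*Step 2: the mesh.* Divide each component of $\mathcal A_k$ into as few equal cells as possible of length

$$h\le\delta\,\theta_{k-1}^{1/\kappa}s_k,\tag{8}$$

where $\delta\in(0,1]$ is a small constant. Apply Lemma 2 on every cell, and keep $\bar u$ where $\tau<s_P$.

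Since $r_j\ge\kappa$, the constraint error in (4) is at most $c\delta\theta_{k-1}s_k^{r_j}$. For small $\delta$, independent of $P$, this is absorbed by (7). The new input is therefore feasible for Problem $\mathcal O$. Every cell has $h\le\varepsilon^{1/\kappa}$, and $\nu\ge\kappa$, so the cost remains at most $J^*_{\mathcal R}+c\varepsilon$.

The number of cells in $\mathcal A_k$ is at most

$$c\,\theta_{k-1}^{-1/\kappa}\le c\,\varepsilon^{-1/\kappa}(1+\beta)^{-k/\kappa}.\tag{9}$$

Each cell, including the jumps at its ends, adds a bounded amount of variation. The retained part of $\bar u$ has uniformly bounded variation. Summing (9) gives

$$\Delta(c\varepsilon^{-1/\kappa})\le c\varepsilon\quad\text{for all }\varepsilon=(1+\beta)^{-P}.$$

Since $\Delta$ is non-increasing, $\Delta(N)=O(N^{-\kappa})$.

*Step 3: the lossless case.* Now choose $u^*$ with values in $\mathcal W$. In Step 1, use $(u^*,F(u^*),\|u^*\|^2)$ in place of its standard lift. Fix an integer $k_0$ and a number $\Lambda>1$, and let $P\to\infty$.

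On $\mathcal A_0,\dots,\mathcal A_{k_0}$, begin with cells whose lengths lie between $\Lambda\varepsilon^{1/\kappa}/2$ and $\Lambda\varepsilon^{1/\kappa}$. On these sets the mixed lift differs from that of $u^*$ by $O(\varepsilon)$. With $\Pi$ denoting cell averaging,

$$\sum_I|I|\,\omega_I^2=\sum_I\int_I\|u^*-\Pi u^*\|^2dt+O(\varepsilon)\longrightarrow0.\tag{10}$$

By (4) and (7), there is a threshold $\omega_0>0$, independent of $P$, with the following property. On a cell with $\omega_I\le\omega_0$, replacement preserves the constraints and changes the cost by at most $\varepsilon|I|$.

By (10), only $o(\varepsilon^{-1/\kappa})$ cells exceed this threshold. Split each of those into boundedly many cells satisfying (8). For $k>k_0$, keep the mesh of Step 2. The resulting feasible input has cost at most $J^*_{\mathcal R}+c\varepsilon$ and variation at most

$$c\,\varepsilon^{-1/\kappa}\big(\Lambda^{-1}+(1+\beta)^{-k_0/\kappa}+o(1)\big),$$

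where $c$ is independent of $\Lambda$ and $k_0$. These two parameters are arbitrary, so $N^\kappa\Delta(N)\to0$. ∎

### 5.2 The Lower Bound

The next lemma says that inputs of variation $N$ can track an output to accuracy $o(N^{-r})$ only if they also track its $r$-th derivative.

**Lemma 4.** *Let $E\subseteq[0,t_f]$ be measurable, and let $a,u^*$ be bounded measurable vector functions. Let $u_k$ be uniformly bounded, with $\operatorname{Var}u_k\le N_k\to\infty$. Suppose that $f_k\in W^{r,\infty}(0,t_f)$ satisfy*

$$\|f_k^{(r)}-a^{\mathsf T}(u_k-u^*)\|_\infty\to0,\qquad N_k^r\int_E|f_k|\to0.$$

*Then $\int_E|a^{\mathsf T}(u_k-u^*)|\to0$.*

*Proof.* Let $I$ be a cell of length $h$ with $|E\cap I|\ge h/2$. We claim that, for every $f\in W^{r,\infty}(I)$ and every constant $\alpha$,

$$\int_I|f^{(r)}|\le c\Big(h^{-r}\int_{E\cap I}|f|+\int_I|f^{(r)}-\alpha|\Big).\tag{11}$$

Scale to $h=1$. By Taylor's formula, $f$ is uniformly within $\int_I|f^{(r)}-\alpha|$ of a polynomial $p$ with $p^{(r)}=\alpha$. If $\alpha\ne0$, remove the points within $1/(8r)$ of the real parts of its roots. This removes measure at most $1/4$, and elsewhere $|p|\ge|\alpha|(8r)^{-r}/r!$. Thus $|\alpha|\le c\int_{E\cap I}|p|$, which gives (11).

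Fix $\eta>0$ and divide $[0,t_f]$ into $\lceil N_k/\eta\rceil$ equal cells. Let $\Pi_k$ denote cell averaging. It converges strongly to the identity in $L^1$. The part of $E$ in cells that it fills less than halfway has measure at most $2\|1_E-\Pi_k1_E\|_1\to0$, and $f_k^{(r)}$ is uniformly bounded.

On the other cells, apply (11) with $\alpha=(\Pi_ka)^{\mathsf T}\Pi_k(u_k-u^*)$. The variation bound gives $\|u_k-\Pi_ku_k\|_1\le\eta t_f$. Summing over the cells yields $\limsup_k\int_E|f_k^{(r)}|\le c\eta$. Let $\eta\to0$. ∎

*Proof of Theorem 3.* Suppose that $\liminf N^r\Delta(N)=0$. We show that the relaxation is lossless.

Choose inputs $u_k$ feasible for Problem $\mathcal O$, with $\operatorname{Var}u_k\le N_k\to\infty$ and $J(u_k)-J^*_{\mathcal R}=o(N_k^{-r})$. Along a subsequence, $u_k$ converges weak-* to some $u^*$, and the states $x_k$ converge uniformly to its state $x^*$. By convexity and closedness, $(x^*,u^*)$ solves Problem $\mathcal R$. Take its multiplier from Condition 3.

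Put $e_k=x_k-x^*$. Variation of constants, Fubini's theorem and (2) give

$$\lambda_f^{\mathsf T}e_k(t_f)+\sum_{j=0}^L\int b_j^{\mathsf T}e_k\,d\mu_j=-\int y^{\mathsf T}\Sigma(u_k-u^*)\,dt.$$

For $j\ge1$, we have $b_j^{\mathsf T}e_k\le g_j(G_jx_k)\le0$ on the support of $\mu_j$. The subgradient inequalities for the costs now give

$$J(u_k)-J^*_{\mathcal R}\ge\int\big(H_t(u^*)-H_t(u_k)\big)\,dt+\sum_{j=1}^L\int|g_j(G_jx_k)|\,d\mu_j.\tag{12}$$

Every integrand on the right is non-negative.

Fix $j\ge1$ and put $f_k=g_j(G_jx_k)-g_j(G_jx^*)$. By (1) and the chain rule, the $r_j$-th derivative of $g_j(G_jx)$ equals

$$\nabla g_j(G_jx)^{\mathsf T}G_jA^{r_j-1}B\Sigma u$$

plus a continuous function of $x$. Therefore

$$\big\|f_k^{(r_j)}-b_j^{\mathsf T}A^{r_j-1}B\Sigma(u_k-u^*)\big\|_\infty\to0.$$

For each integer $i\ge1$, we have $g_j(G_jx^*)=0$ almost everywhere on $E=\{\dot\mu_j>1/i\}$. Thus (12) gives $\int_E|f_k|=o(N_k^{-r_j})$, and Lemma 4 applies.

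Pass to a diagonal subsequence. For almost every $t$, the left side of (3) evaluated at $u_k(t)$ then tends to zero for every $j$ with $\dot\mu_j(t)>0$. By (12), we may also assume $H_t(u_k(t))\to H_t(u^*(t))$ almost everywhere.

At such a time, let $u\in\mathcal W$ be a cluster point of $u_k(t)$. It maximizes $H_t$ and satisfies (3). At almost every critical time, Condition 3 gives $\Sigma u=\Sigma u^*(t)$. Equality of the values of $H_t$ then gives $\zeta F(u)=\zeta F(u^*(t))$. So $u^*(t)$ is realizable, and Theorem 1a shows that the relaxation is lossless.

The stated alternative follows by combining this with Theorem 2, which also gives $J^*_{\mathcal O}=J^*_{\mathcal R}$. ∎

## 6. Examples

This section shows that losslessness can fail and that every exponent occurs. It then treats the landing problem of MA20.

### 6.1 Descent with a Speed Limit

Minimize $t_f$ for $\ddot p=u-1$ with $u\in\{0\}\cup[2,3]$ and $\dot p\ge-1$, from $(p,\dot p)=(2,0)$ to $(0,0)$.

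The four conditions of MA20 hold. The adjoint system is observable, each of its nonzero solutions has a primer vector with at most one zero, there is one input, and $\partial_t\ell_f=1$.

Every relaxed trajectory satisfies $-\dot p\le\min\{t,1,2(t_f-t)\}$. Integrating gives $t_f\ge11/4$, with equality only for this velocity profile. That profile needs $u=1$ on $[1,9/4]$, so the relaxation is not lossless. The discrete-contact hypothesis of MA20 therefore cannot simply be deleted.

For each $t_f>11/4$, a scaled-down profile is feasible and has no contact. By Theorem 1b, both free-time infima equal $11/4$.

### 6.2 Sharpness for Every Relative Degree

Let $z^{(r)}=u_1+u_2-\frac12$, where $u_1\in\{0\}\cup[1,3]$, $u_2\in\{0\}\cup[-3,-1]$ and $K=1$. Require $z\ge0$, with $z,\dots,z^{(r-1)}$ vanishing at $t=0$ and $t=1$. Minimize $\int_0^1z\,dt$.

The only optimal relaxed state is $z=0$. Its net input $\frac12$ is not realizable, so the relaxation is not lossless.

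For $\bar z=2t^r(1-t)^r/r!$, Rodrigues' formula gives the net input $\frac12+2P_r(1-2t)$, where $P_r$ is the Legendre polynomial. This input stays in $[-\frac32,\frac52]$ and equals one of these two values at each endpoint. Hence Condition 2 holds with $\mathcal E=\{0,1\}$.

Condition 3 holds with $\lambda_f=0$ and $\mu_1$ equal to Lebesgue measure, since then $y=0$ and (3) fixes the net input. By Theorem 3, $\Delta(N)$ has exact order $N^{-r}$.

### 6.3 Rocket Landing

In SI units, the example of MA20 has position $p\in\mathbb R^2$ and dynamics

$$\ddot p=\Omega^2p+2\Omega(\dot p_2,-\dot p_1)+\Sigma u-g_e\hat e_2,\qquad\Omega=2\pi/88775,\quad g_e\approx3.693.$$

Mode 1 has norm in $[4,8]$ and points within $60^\circ$ of the vertical $\hat e_2$. Mode 2 has norm in $[8,12]$ and points within $5^\circ$. At most one mode is on.

The glide slope is $p_2\ge|p_1|\tan10^\circ$, and $\ell$ is a weighted 1-norm of $p$. The rocket starts at $p=(1500,h_0)$ with $\dot p=(50,-70)$, where $650\le h_0\le6000$. It ends at rest at the origin. All relative degrees equal two, so $\kappa=2$.

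**Corollary 2.** *Let $\zeta\in\{0,1\}$, and suppose that a relaxed landing of duration $T_0$ exists. Then $\Delta(N)=O(N^{-2})$ for every $t_f\in(T_0,100]$, however long the optimal trajectory follows the glide slope.*

*Proof.* We verify Condition 2 with $\mathcal E=\{t_f\}$. Consider the curve

$$\hat p(t)=(1500+50t,\ h_0-70t+4.1t^2).$$

On $[0,100]$, its input has horizontal component at most $0.11$ in size and vertical component in $[11.89,11.91]$. It is therefore admissible for mode 2. The curve stays strictly above the glide slope, because

$$\hat p_2-\hat p_1\tan10^\circ\ge385.4-78.82t+4.1t^2>0.$$

After $T_0$, blend $\hat p$ into $(t_f-t)^2\hat e_2$ with a smooth cut-off, so that the two agree near $t_f$. The modified curve, still called $\hat p$, stays in the open glide cone before $t_f$.

Let $p^0$ be the given landing, extended by hovering at the origin. Define $\psi\ge0$ by $\psi(0)=\psi'(0)=0$ and $\psi''=1,-1,1$ on $[0,1]$, $[1,3]$, $[3,4]$ respectively, with $\psi=0$ afterwards. For small $\theta>0$, put

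$$\bar p=(1-\theta)p^0+\theta\hat p+\theta^2\psi\big((t_f-t)/\theta\big)\hat e_2.$$

On $[0,T_0]$ this is a convex combination of two relaxed trajectories. Afterwards its net input is $(g_e+\psi'')\hat e_2+O(\theta)$, which lies in the interior of the relaxed sector of mode 1. Near $t_f$ the input is smooth and close to $4.69\,\hat e_2$, hence admissible.

Finally, $\bar p$ has no contact before $t_f$, and near $t_f$ it equals $(\theta+\frac12)(t_f-t)^2\hat e_2$. Condition 2 follows. ∎

Hovering adds $O(t_f-T_0)$ to the relaxed cost. Consequently the two free-time infima over $0<t_f<100$ agree, with no assumption on the optimal trajectory.

If a relaxed solution spends zero time on the glide slope and on the axis $p_1=0$, Corollary 1(i) gives losslessness. The sign-change assumption of MA20 and their a posteriori test for equal gains are then unnecessary.

Corollary 1(iii) covers persistent contact for a single engine. Take $\Omega=0$, an affine $\ell$ and a glide slope angle $\gamma_{gs}$. An input that holds a side of the cone has normal component $g_e\cos\gamma_{gs}$. The relaxation is therefore lossless for all feasible boundary data whenever $\rho_1^1\le g_e\cos\gamma_{gs}$.

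## 7. Future Work

The switching times in Theorem 4 come from an existence theorem. We do not give an algorithm for them or practical values of the constants. The rates are proved for a fixed final time, and Condition 2 can fail at the minimum feasible time.

When the constraints have different relative degrees, or when $\nu$ is smaller than those degrees, Theorems 2 and 3 leave a range of possible exponents. We do not know whether the lower bound holds without Condition 3. Minimum dwell times and pointwise slew limits are not covered.

## 8. Conclusion

Persistent contact can destroy losslessness for semi-continuous inputs, even when the adjoint conditions of MA20 hold. Under strict feasibility, the convex relaxation still gives the true optimal value. Exactly feasible inputs approach that value at a rate set by the relative degree. Under the hypotheses of Theorem 3, this rate can be beaten precisely when the relaxation is lossless.
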